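# The Query Complexity of No-Regret Gaussian Process Optimization of Time-Varying Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner maximizes a black-box function that never stops drifting. Besides one noisy evaluation per round, it may make additional queries that incur no regret. Mauduit, Berthier and Simonetto asked how many such queries are needed for sublinear dynamic regret when the uncertainty injected over $s$ rounds has variance $s^\alpha$. We answer this question for a Gaussian process that obeys this law exactly, with the squared exponential kernel, in every dimension and for every $\alpha>0$. No additional query is needed when $\alpha\le2$. When $\alpha>2$, the number needed over $T$ rounds lies between $c\log T$ and $\log^C T$. We also determine the optimal regret, up to a factor $T^{o(1)}$, under pure bandit feedback and under every budget of $T^\nu$ additional queries with $0<\nu<1$. For a random walk in function space, the optimal bandit regret is $T^{5/6+o(1)}$, although the variation budget is linear.

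## 1 Introduction

When an objective drifts, old observations lose their value. If the drift never slows down, bandit feedback is generally expected to force linear regret. Mauduit et al. (2025a,b) proposed a remedy: let the learner re-evaluate previously played points, and count these additional queries. They measure the drift by an exponent $\alpha$, so that information which is $s$ rounds old carries an extra variance of order $s^\alpha$. Their main question is how many additional queries no-regret requires, as a function of $\alpha$.

We solve this problem for their motivating example, a random walk in function space, with Gaussian steps, and for its fractional analogues at every $\alpha>0$. The answer comes from separating two tasks. *Following* a maximizer as it moves can be done cheaply with bandit feedback. *Noticing* that a distant point has overtaken it requires a few expensive evaluations, and these are the ones worth buying.

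### 1.1 Related work

Static Gaussian process (GP) bandits admit no-regret algorithms (Srinivas et al., 2012). Guarantees based on a variation budget are sublinear only when the budget is (Besbes et al., 2015; Zhou and Shroff, 2021). In the stationary Markov model of Bogunovic et al. (2016), regret is linear, and Mandl and Kekkonen (2026) sharpen the upper bound on its slope. Bardou and Thiran (2025) prove linear regret for stationary temporal kernels whose spectral density has a continuous part, and obtain no-regret for almost periodic kernels. Brunzema et al. (2022) introduced uncertainty injection through a Wiener process, our case $\alpha=1$, without a regret analysis.

The closest work is Mauduit et al. (2025b). It states that bandit feedback suffices for $\alpha<1/3$ and fails for $\alpha\ge1$. It also states that $O(T^{1-\tilde\alpha/\alpha}\log^dT)$ additional queries suffice for $0<\tilde\alpha<1/3$, and that more than order $T^{\alpha/(\alpha+1)}$ are necessary when $\alpha>1$. The intermediate regimes are left open. Remark 2 explains why we must modify the assumptions of that paper.

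Several of our tools have precedents. Slivkins and Upfal (2008) use the rarity of near-ties in Brownian bandits with finitely many arms, and Jia et al. (2023) use smoothness in time. The trade-off between the cost and the information of a probe near a quadratic maximum appears in Keskin and Zeevi (2017) and Scarlett (2018). Our tracker uses finite differences in the manner of Kiefer and Wolfowitz (1952). Our duels borrow from Saha (2021) and Kirschner and Krause (2021), and we count them by the eluder argument of Russo and Van Roy (2013).

### 1.2 Contributions

1. **Algorithmic.** We give a policy with polynomially sublinear regret and no additional queries for every $\alpha<2$. For $\alpha\geq2$, a second policy achieves this with polylogarithmically many additional queries *in total*.
2. **Theoretical guarantees.** We find the regret exponent for every $\alpha$ and every budget $T^\nu$, $0<\nu<1$. For the random walk it is $\min\{5/6,\,3/2-\nu\}$, so additional queries improve it only beyond $T^{2/3}$.
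3. **Fundamental limits.** We prove matching lower bounds for all these exponents. Bandit feedback permits no-regret exactly when $\alpha\le2$.

| Regime | Optimal bandit regret | Additional queries needed for no-regret |
|---|---|---|
| $0<\alpha\le\frac{1+\sqrt5}2$ | $T^{\frac{2+3\alpha}{2+4\alpha}+o(1)}$ | $0$ |
| $\frac{1+\sqrt5}2<\alpha<2$ | $T^{\alpha/2+o(1)}$ | $0$ |
| $\alpha=2$ | $T^{1-o(1)}$ and $o(T)$ | $0$ |
| $\alpha>2$ | $T^{\alpha/2+o(1)}$ | between $c\log T$ and $\log^CT$ |

## 2 Problem setting

### 2.1 Regularity assumptions on the objective

Let $\mathcal D=[0,1]^d$. In round $t$ the learner plays $x_t\in\mathcal D$ and observes $y_t=f_t(x_t)+\epsilon_t$. It may then make additional noisy queries of $f_t$. All noises are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $N_T$ be the total number of additional queries, and define
$$R_T=\sum_{t=1}^T\big(\max_{\mathcal D}f_t-f_t(x_t)\big),\qquad R^*(T,N)=\inf\{\mathbb ER_T:\ \mathbb EN_T\le N\}.$$
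The infimum is over randomized policies that know $T$ and the model. Our policies query only previously played points. Our lower bounds allow queries anywhere.

**Assumption 1 (Uncertainty injection).** Let $k(x,y)=M_k^2e^{-|x-y|^2/2l^2}$, and let $W$ be the centered GP with covariance $\min(s,t)k(x,y)$. For some $\alpha>0$,
$$f_t=\sqrt\alpha\int_0^t(t-s)^{(\alpha-1)/2}\,dW_s .$$

This is a Riemann–Liouville process in function space. Given its entire history up to $t_1$, the function $f_{t_2}$ is a GP with kernel exactly $(t_2-t_1)^\alpha k$. For $\alpha=1$, it is a random walk with independent $\mathcal{GP}(0,k)$ steps. For every $\alpha$, its expected total variation is at least linear in $T$.

**Remark 2 (Relation to the original model).** Assumption 2 of Mauduit et al. (2025b) asks that $v_{s,t}=f_s(x)-f_t(x)$ be independent over $s<t$, for each $t$. For $t\ge3$ this gives
$$0=\operatorname{Cov}(v_{1,t},v_{2,t})=\operatorname{Cov}(v_{1,t+1}-v_{t,t+1},\,v_{2,t+1}-v_{t,t+1})=\operatorname{Var}(v_{t,t+1}).$$
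Read literally, the assumption freezes the objective from round 3 on. Moreover, a uniform bound on the RKHS norm excludes variances that actually grow like $s^\alpha$. We keep the variance law and drop these two conditions. Our results are therefore Bayesian, and are not statements under the original assumptions. The amplitude of $f_t$ grows like $t^{\alpha/2}$, which is essential for sublinear regret. Regret is measured in absolute units throughout.

**Theorem 3 (Main result).** *Under Assumption 1, put*
$$a_1=\frac{2+3\alpha}{2+4\alpha},\qquad a_2=1+\frac\alpha2-\alpha\nu,\qquad a_3=\begin{cases}\frac\alpha2-\frac{2(\alpha-1)}{2-\alpha}\,\nu,&1<\alpha<2,\\0,&\text{otherwise.}\end{cases}$$

*(i) If $\alpha\le2$, then $R^*(T,0)=o(T)$. If $\alpha>2$, there are $c,C>0$ such that, as $T\to\infty$,*
$$R^*(T,c\log T)\ge T^{1+c},\qquad R^*(T,\log^CT)=T^{a_1+o(1)}.$$
*The last equality also holds for $\alpha=2$.*

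*(ii) If $N=o(\log T)$, in particular if $N=0$, then $R^*(T,N)=T^{\max\{a_1,\alpha/2\}+o(1)}$.*

*(iii) If $0<\nu<1$, then $R^*(T,T^\nu)=T^{\max\{0,\ \min(a_1,a_2),\ a_3\}+o(1)}$.*

**Conventions.** Set
$$H=\alpha/2,\qquad \bar H=\min(H,1),\qquad p=\lceil H\rceil-1,\qquad \Lambda=\log^3T,\qquad K=\Lambda^d .$$
The horizon $T$ is large, and constants do not depend on it. We write $X\lesssim Y$ for $X\le\Lambda^CY$. A quantity is *negligible* if it is smaller than every power of $1/T$. By Cauchy–Schwarz, events of negligible probability contribute $o(1)$ to the regret. They also contribute $o(1)$ to the query counts of our policies. On such events, an undefined instruction is replaced by an arbitrary action.

Fix a small $\varepsilon>0$. An *epoch* consists of the rounds from $S$ to $2S$, where $S\in[T^\varepsilon,T]$ is a power of two. The rounds before the first epoch cost $O(T^{\varepsilon(1+H)})$ whatever is played. Within an epoch we rescale:
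$$u=t/S,\qquad A=S^H,\qquad F_u=f_{Su}/A .$$
Then $F$ has the law of $f$. Write $\operatorname{gap}_G(x)=\max G-G(x)$. The *gap* of round $t$ is $\operatorname{gap}_{F_u}(x_t)$, and its regret is $A$ times its gap. Window lengths are rounded to whole rounds. Finally, put
$$L=\lceil S^{2H/(1+4H)}\rceil,\quad h=(L/S)^H,\quad\text{so that}\quad Ah^2\asymp L^{-1/2},\quad SAh^2\asymp S^{a_1}.\tag{1}$$
Informally, the maximizer moves unpredictably by $h$ in $L$ rounds, and $L$ probes at distance $h$ just suffice to detect this.

**Regularity.** Let $\|g\|=\max_{j\le3}\sup_{\mathcal D}|\nabla^jg|$, with operator norms. For holomorphic $g$, let $\|g\|_\Omega$ be the same norm on $\Omega=\{z\in\mathbb C^d:\max_i|z_i|\le10\}$. Put $w(x)=e^{-|x|^2/2l^2}$. The RKHS $\mathcal H_k$ contains every polynomial multiple of every translate of $w$. Write $\langle s\rangle=\max(|s|,1/S)$, and denote the Taylor polynomial in time by
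$$P_v(u)=\sum_{j\le p}F_v^{(j)}(u-v)^j/j!.$$

**Lemma 4.** *Outside a negligible event, for all $u,v\in[1/2,3]$ and $j\le p$,*
$$\|F_u^{(j)}\|_\Omega\le\Lambda,\qquad\|F_u-P_v(u)\|_\Omega\le\Lambda\langle u-v\rangle^H,\qquad\|F_u-F_v\|_\Omega\le\Lambda\langle u-v\rangle^{\bar H}.$$
*If $H<1$, then also $\mathbb E\sup_{u,v\in I}\|F_u-F_v\|=O(|I|^H)$ for every interval $I\subset[1,2]$.*

*Proof.* Expand $F_u=\sum_nB^n_u\varphi_n$ in the orthonormal basis $\varphi_n=M_kw(x)x^n/(l^{|n|}\sqrt{n!})$ of $\mathcal H_k$. We have $\sum_n\|\varphi_n\|_\Omega<\infty$, and the $B^n$ are independent scalar Riemann–Liouville processes of index $H$.

The $p$-th derivative of $B^n$ is a multiple of such a process of index $H-p\in(0,1]$. Its increments at lag $s$ have variance $O(s^{2(H-p)}\log(8/s))$, without the logarithm if $H-p<1$. By Dudley's bound it has modulus of continuity $s^{H-p}\log(8/s)$, up to a finite random factor. This factor and the suprema of the derivatives are sub-Gaussian by Fernique's theorem. So is their sum over $n$ with weights $\|\varphi_n\|_\Omega$. This sum is therefore at most $\log T$ outside a negligible event, and Taylor's formula gives the three inequalities. The last claim is Dudley's bound on $I$. ∎

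In upper bounds we work on this event, and on the event that all observed noises have absolute value at most $\Lambda$.

Let $\mathcal I$ denote tensor Lagrange interpolation with $n$ distinct nodes of $[0,1]$ per axis. Whatever the nodes,
$$\|g-\mathcal Ig\|\le C2^{-n}\|g\|_\Omega.\tag2$$
Indeed, in one variable Hermite's contour formula bounds the error on $|z|\le2$ by $\frac54 3^{-n}\sup_{|z|=10}|g|$. Telescoping over the coordinates and applying Cauchy's estimates gives (2).

Unless stated otherwise, we use the Chebyshev grid $X$ with $n=\lceil\Lambda\rceil$, and write $\mathcal P$ for the range of $\mathcal I$. Then $\bar F_u=\mathcal IF_u$ is negligibly close to $F_u$. Errors of size $e$ in the data change the interpolant by $\lesssim e$ in $\|\cdot\|$, by the logarithmic Lebesgue constant and Markov's inequality for polynomials.

### 2.2 Conditioning of the maximizer

Let $x=x(G)$ maximize $G\in C^3(\mathcal D)$. It lies in an open face of the cube, with free coordinates $J=\{i:0<x_i<1\}$. Put $\omega_x(y)=|y-x|^2+\sum_{i\notin J}|y_i-x_i|$ and
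$$\kappa=1\wedge\inf_{y\ne x}\frac{G(x)-G(y)}{\omega_x(y)},\qquad\lambda=1\wedge\lambda_{\min}(-\nabla_J^2G(x)),\qquad\mu=\min_{i\in J}\min(x_i,1-x_i),$$
with $\lambda=\mu=1$ if $J=\emptyset$. The *stability radius* is
$$\varrho(G)=\lambda\min(\kappa,\mu).$$
It vanishes if the maximizer is not unique. Since $\kappa\le\lambda$, we have $\varrho\le\min(\kappa,\lambda^2)$.

Suppose $\operatorname{gap}_{G'}(y)\le\delta$ and $\operatorname{Lip}(G-G')\le\theta$. Then $\operatorname{gap}_G(y)\le\delta+\theta|y-x(G)|$, and hence
$$\kappa(G)\,|y-x(G)|^2\le\operatorname{gap}_G(y)\le2\delta+\theta^2/\kappa(G).\tag3$$

**Lemma 5 (Ill-conditioning is rare).** *For $u\in[1,2]$ and $s>0$, $\ \mathbb P(\varrho(F_u)\le s)\le Cs$.*

*Proof.* Write $F=F_u$, take $s$ small, and fix an open face. We use the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4):
$$\mathbb E\sum_{x:\nabla_JF(x)=0}\Phi(x,F)=\int_{\rm face}\mathbb E\big[|\det\nabla_J^2F(x)|\,\Phi(x,F)\,\big|\,\nabla_JF(x)=0\big]\,p_x(0)\,dx .$$
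Here $p_x$ is the density of $\nabla_JF(x)$, which is bounded. The formula applies because $F$ is smooth and its gradient and Hessian at a point are jointly nondegenerate. It extends from bounded continuous $\Phi$ to indicators, as both sides define finite measures. At a vertex there is no conditioning and the determinant is 1. At any maximizer, $|\det\nabla_J^2F(x)|\le\lambda(1+|\nabla^2F(x)|)^d$.

First count maximizers with $\lambda\mu\le s$. The Hessian at $x$ is independent of the gradient, and its law does not depend on $x$. The set of $x$ with $\mu\le s/\lambda$ has volume at most $2ds/\lambda$. The contribution is therefore $O(s)$.

Next count maximizers with $\lambda\kappa\le s$. On $\mathcal D$ the function $\omega_x$ is a polynomial, so $q=\omega_x\,w(\cdot-x)$ belongs to $\mathcal H_k$. Its norm depends only on the face. Write $F=F^0-Zq$, with $Z$ a nondegenerate Gaussian independent of $F^0$. Since $\nabla_Jq(x)=0$, the conditioning concerns $F^0$ alone. Fix $F^0$ and put
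$$\zeta=Z-\sup_{y\ne x}\frac{F^0(y)-F^0(x)}{q(y)} .$$
Then $x$ is a maximizer exactly when $\zeta\ge0$. In that case $\kappa\ge c(1\wedge\zeta)$. Also $\nabla_J^2q(x)=2I$, so $\lambda=\lambda(\zeta)$ is nondecreasing and at least $1\wedge2\zeta$. For small $s$, monotonicity gives
$$\int_0^\infty\lambda(\zeta)\,\mathbf 1\{c\lambda(\zeta)(1\wedge\zeta)\le s\}\,d\zeta\le s/c .$$
The density of $Z$ times $(1+\|F\|)^d$ is at most $C(1+\|F^0\|)^d$, whose conditional expectation is bounded. This contribution is also $O(s)$. Sum over the $3^d$ faces. ∎

Consequently, for $\theta\ge T^{-C}$,
$$\mathbb E\min\{\theta^2/\kappa(F_u),1\}\le\mathbb E\min\{\theta^2/\varrho(F_u),1\}\lesssim\theta^2.\tag4$$
All gaps are $\lesssim1$, so this truncation is always available.

**Lemma 6 (Stability).** *Let $\|G\|,\|G'\|\le2\Lambda$, let $\varrho(G)>0$, and suppose $e=\|G'-G\|\le\varrho(G)/\Lambda^3$. Then $x(G')$ lies in the same open face as $x(G)$, at distance at most $4e/\lambda(G)$, and $\varrho(G')\ge\varrho(G)/64$.*

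*Proof.* Assume $e>0$. Let $x,\kappa,\lambda,\mu$ refer to $G$, and put $r_0=\lambda/\Lambda^2$. Within distance $2r_0$ of $x$, we have $-\nabla_J^2G'\succeq\frac34\lambda I$.

The ball in the face with center $x$ and radius $4e/\lambda\le4\min(\kappa,\mu)/\Lambda^3$ avoids the boundary of the face. Since $|\nabla_JG'(x)|\le e$, the maximizer $x'$ of $G'$ on this ball is interior, so $\nabla_JG'(x')=0$. Put $r_1=|x'-x|$. For $i\notin J$, the inward derivative of $G$ at $x$ is at most $-\kappa$. That of $G'$ at $x'$ is thus at most $-\kappa/2$.

For $y\in\mathcal D$, write $y-x'=a+b$, with $a$ supported on $J$ and $b$ off $J$, and let $r=|y-x'|$. If $r\le r_0$, Taylor's formula gives
$$G'(x')-G'(y)\ge\tfrac\kappa2|b|_1+\tfrac{3\lambda}8|a|^2-3\Lambda r|b| .$$
The last term is $o(\kappa)|b|_1$ if $r\le r_1$, and is $o(\lambda)|a|^2$ if $|b|_1\le r_0r$. In either case the right side is at least $\frac\kappa8\omega_{x'}(y)$.

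In all remaining cases, $r>r_1$ and $\omega_{x'}(y)\ge r_0r$. Then $|y-x|\le2r$ and $\omega_x(y)\ge\omega_{x'}(y)-2rr_1\ge\omega_{x'}(y)/2$. Since $e\le\kappa r_0/\Lambda$,
$$G'(x')-G'(y)\ge G'(x)-G'(y)\ge\kappa\omega_x(y)-2er\ge\tfrac\kappa4\omega_{x'}(y).$$
Thus $x'=x(G')$, and each of $\kappa,\lambda,\mu$ decreases by a factor of at most 8. ∎

### 2.3 Regret bounds in the pure bandit setting

**Lemma 7 (Counting).** *In a normed space of dimension $D=O(\Lambda^d)$, consider functionals $\ell_j$ of norm at most 1 and vectors $e_j$ of norm at most $T^C\eta$. Suppose $\ell_j(e_j)\ge\eta>0$, and $|\ell_i(e_j)|=O(\eta/K)$ for $i<j$. Then the sequence has length $O(\Lambda^d\log T)$.*

*Proof.* By John's theorem, choose a Euclidean norm with $|\ell_j|\le1$ and $|e_j|\le\sqrt DT^C\eta$. Put $\zeta=T^{-2C}/2D$ and $V_j=\zeta I+\sum_{i<j}\ell_i\ell_i^\top$. For $j\le cK^2$ we have $e_j^\top V_je_j\le\eta^2$. By Cauchy–Schwarz, $\ell_j^\top V_j^{-1}\ell_j\ge1$, so $\det V_{j+1}\ge2\det V_j$. Hence $2^j\le(1+j/\zeta)^D$. This forces $j=O(D\log T)=o(K^2)$. ∎

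For $H\le1$ we use the following procedure. It runs on a window of length $\tau_0$ starting at time $v$. Its input is a *snapshot* $\hat F$ satisfying
$$\|\hat F-F_v\|\le\Lambda\tau_0^H.\tag5$$

> **Algorithm 1: Duel.** Put $\eta_0=3\Lambda\tau_0^H$. Repeat until the window ends, with $u$ the current time.
>
> 1. Let $\mathcal C_u$ consist of the $G\in\mathcal P$ with $\operatorname{Lip}(G-\hat F)\le\eta_0$ and, for every earlier duel $i$ of this window,
> $$|\ell_i(G)-\hat\ell_i|\le\eta_i/K+2\Lambda(u-u_i)^H.$$
> 2. Choose $G,G'\in\mathcal C_u$ and respective maximizers $x,x'$ so as to maximize $\delta=(G-G')(x)-(G-G')(x')$.
> 3. If $\delta<h^2$, play $x$ once.
> 4. Otherwise hold a *duel*. Put $r=|x-x'|$, $\eta=\delta/r$, $\ell(g)=(g(x)-g(x'))/r$ and $n=\lceil(K\Lambda^2/(A\delta))^2\rceil$. In each of $n$ pairs of rounds, play $x$ and $x'$ in an independent random order. Let $\hat\ell$ be the mean observed difference divided by $Ar$. Record $(\ell,\hat\ell,\eta,u)$.

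**Proposition 8.** *Let $H\le1$ and $L/S\le\tau_0\le1$. Suppose Duel is run on a possibly random family of disjoint windows of length $\tau_0$, cut at the end of the epoch. Suppose (5) holds outside a negligible event. Then the expected regret in these windows is $\lesssim S^{a_1}+A\tau_0^{2H-1}$.*

*Proof.* **Confidence sets.** Given $f$ and the past, the mean of $\hat\ell$ is the average of $\ell(F_{u'})$ over the rounds of the duel. Since $\|f_{t+1}-f_t\|_\infty\le\Lambda$, its fluctuation is sub-Gaussian with scale $O(\Lambda/(Ar\sqrt n))=O(\eta/(K\Lambda))$. By Lemma 4, outside a negligible event $\bar F_u\in\mathcal C_u$ at every step. Comparing the chosen pair with the pairs $(\bar F_u,G)$ and $(\bar F_u,G')$ shows that $x$ and $x'$ both have gap at most $\delta$ for $\bar F_u$.

Consider a duel starting at $u$, and any time $u'$. Suppose $\theta\ge\max\{\eta,\operatorname{Lip}(F_{u'}-\bar F_u)\}$, and put $\kappa=\kappa(F_{u'})$. By (3), $\delta^2=\eta^2r^2\le4\theta^2(2\delta+\theta^2/\kappa)/\kappa$. Hence
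$$\delta\le9\theta^2/\kappa(F_{u'}).\tag6$$

**Small scales.** By (1), each step lasts $\lesssim L$ rounds. During the step, $\operatorname{Lip}(F_{u'}-\bar F_u)\lesssim h$. By (3), the gap at time $u'$ is $\lesssim\delta+h^2/\kappa(F_{u'})$. The first term is absorbed by the second if no duel is held. By (6), the same is true for a duel with $\eta\le h$. By (4), the second term contributes $\lesssim SAh^2\asymp S^{a_1}$ in expectation.

**Large scales.** Each remaining duel contributes a further $2nA\delta\lesssim A\delta+\sqrt L$. Group these duels by $\eta\in[\bar\eta,2\bar\eta)$, where $\bar\eta=2^jh\le2\eta_0$. For each level, cover the epoch by $\lesssim\bar\eta^{-1/H}$ deterministic intervals of length $(\bar\eta/(K\Lambda))^{1/H}$. Each interval meets $O(1)$ of the windows.

For duels $i<j$ of this level starting in the same interval and window,
$$\ell_j(G_j-G_j')\ge\bar\eta,\qquad|\ell_i(G_j-G_j')|\le8\bar\eta/K .$$
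Apply Lemma 7 to $\mathcal P$ modulo constants, with the Lipschitz norm. It shows that $\lesssim1$ duels of this level start in each interval. Apply (6) at the left endpoint of the interval, and then (4). The expected contribution of the level is $\lesssim\bar\eta^{-1/H}(A\bar\eta^2+\sqrt L)$.

Finally, $\bar\eta^{-1/H}\sqrt L\le S/\sqrt L\asymp S^{a_1}$. The term $A\bar\eta^{2-1/H}$ is largest at $\bar\eta=h$ or at $\bar\eta=2\eta_0$. Summing over the $O(\log T)$ levels proves the claim. ∎

**Proposition 9 (Upper bounds in the bandit setting).** *For every $\alpha>0$, $R^*(T,0)\lesssim T^{\max\{a_1,H\}}$. For $\alpha=2$, $R^*(T,0)=o(T)$.*

*Proof.* **Case $H\le1$.** Run Duel on each epoch with $\tau_0=1$ and $\hat F=0$.

**Case $H>1$.** Consider the polynomials $Q$ of degree at most $p$ in time, with coefficients in $\mathcal P$, under the supremum norm on $[1,2]\times\mathcal D$. At time $u$, keep those of norm at most $3\Lambda$ that satisfy
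$$|Q(u_i,x_i)-y_i/A|\le3\Lambda(u-u_i)^H$$
for all earlier rounds $i$ of the epoch. This set contains $\mathcal IP_u$. Choose $Q_t$ in it and $x_t\in\mathcal D$ to maximize $Q_t(u,x_t)$. With $e_t=Q_t-\mathcal IP_u$, the gap is at most $e_t(u,x_t)+1/A$.

Fix a dyadic $\eta\ge1/A$. For rounds $i<t$ in an interval of length $(\eta/(K\Lambda))^{1/H}$, we have $|e_t(u_i,x_i)|\le6\eta/K$. By Lemma 7, the epoch has $\lesssim\eta^{-1/H}$ rounds with $e_t(u,x_t)\in[\eta,2\eta)$. Only $\eta\le6\Lambda$ can occur. The regret of the epoch is therefore $\lesssim S+\sum_\eta A\eta^{1-1/H}\lesssim A$.

**The endpoint $H=1$.** Let $\tau_0\asymp\Lambda^{-B}$ be a power of two, with $B$ a large constant. Follow the first policy until an epoch with $S\asymp T\tau_0$. Just before that epoch, play each point of $X$ once and interpolate. This gives a snapshot satisfying (5), at total cost $\lesssim T\tau_0$.

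From then on, run Duel on consecutive windows of length $\tau_0$. In the last $n_1^d$ rounds of each window, where $n_1=\lceil(B+2)\log_2\Lambda\rceil$, play instead an equispaced grid in a subcube of side $\tau_0^2$ containing $x(\hat F)$. Its interpolant is the next snapshot.

Noise and drift perturb these data by $\lesssim1/S$. Interpolation amplifies this by at most $(Cn_1/\tau_0^2)^{dn_1}=T^{o(1)}$. By (2), the next snapshot has error at most $C\Lambda2^{-n_1}+T^{o(1)}/S$, so (5) persists.

By (3), each grid round has gap $\lesssim\tau_0^2/\kappa(F_u)$. There are at most $\Lambda/\tau_0$ such rounds per epoch, at deterministic times. By (4) and Proposition 8, the total expected regret is $\lesssim T^{4/5}+T\tau_0$. The hidden power of $\Lambda$ does not depend on $B$. For large $B$, the regret is $o(T)$. ∎

## 3 The Survey-and-Track algorithm

### 3.1 Additional queries as surveys

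The policies of this section play every point of $X$ before the first epoch. All their additional queries are made on $X$.

A *survey for time $v$* queries all of $X$ in each of the $p+1$ rounds preceding $v$. It uses $O(\Lambda^d)$ queries. Interpolating in space, and then with degree $p$ in time, gives a *forecast* $\hat P(u)$ and a snapshot $\hat F=\hat P(v)$.

Each spatial interpolant is within $\lesssim1/A$ of $P_v$ at the corresponding time. The temporal Lagrange weights are $O((S\langle u-v\rangle)^p)$, and $p<H$. Lemma 4 therefore gives
$$\|\hat P(u)-F_u\|\lesssim\langle u-v\rangle^H.\tag7$$

**Proposition 10 (Periodic surveys).** *For $0<\nu<1$, $\ R^*(T,T^\nu)\le T^{\max\{0,a_2\}+o(1)}$.*

*Proof.* In each epoch, survey at intervals $\tau=\max(T^{\varepsilon-\nu},1/S)$ and play the maximizer of the latest forecast. This uses $\lesssim T^{\nu-\varepsilon}$ queries. By (3), (4) and (7), an epoch costs $\lesssim SA\tau^{2H}\le T^{a_2+\alpha\varepsilon}+S^{1-H}$. Note that $1-H\le a_2$, and let $\varepsilon\downarrow0$. ∎

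### 3.2 Tracking a stable maximizer

While the maximizer is well conditioned, bandit feedback can follow it without surveys. Fix a reference function $G$ with $\|G\|\le2\Lambda$ and $\varrho=\varrho(G)>0$. Let $J,\lambda$ refer to $G$, and put $M=-\nabla_J^2G(x(G))$. Let $U$ be the ball in the face with center $x(G)$ and radius $\varrho/(\lambda\Lambda^2)$.

Call $G'$ *close* if $\|G'\|\le2\Lambda$ and $\|G'-G\|\le\varrho/\Lambda^3$. By Lemma 6, the distance from $x(G')$ to the center of $U$ is then at most $4/\Lambda$ times the radius. On $U$ we have $|\nabla_J^2G'+M|\le3\lambda/\Lambda$. Therefore
$$\big|\nabla_JG'(y)-M(x(G')-y)\big|\le\tfrac3\Lambda\big|M(x(G')-y)\big|,\qquad y\in U.\tag8$$
In particular, two close functions satisfy
$$|M(x(G')-x(G''))|\le2\|G'-G''\|.\tag9$$

**Lemma 11 (The maximizer is nearly polynomial).** *Fix $c>0$ and let $m=\lceil H/c\rceil$. Suppose $v\in[1,2]$, $\|F_v-G\|\le\varrho/\Lambda^4$, $\tau\ge1/S$ and $\tau^{\bar H}\le S^{-c}\varrho$. On the event of Lemma 4, there is a polynomial curve $\pi$ of degree at most $m$, in the affine hull of the face, such that*
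$$|M(x(F_u)-\pi(u))|\lesssim\tau^H,\qquad v\le u\le v+\tau .$$

*Proof.* Both $F_u$ and $P_v(u)$ are close. By (9) and Lemma 4, it suffices to approximate $x(P_v(u))$. This curve is constant if $H\le1$ or $J=\emptyset$.

Otherwise put $x_0=x(F_v)$ and $M_0=-\nabla_J^2F_v(x_0)\succeq\frac\lambda2I$. For complex $u$ with $|u-v|\le\varrho/\Lambda^4$, we have $\|P_v(u)-F_v\|_\Omega\le2\varrho/\Lambda^3$. Consider the map
$$z\mapsto z+M_0^{-1}\nabla_JP_v(u)(z)$$
on the complex ball, in the free coordinates, with center $x_0$ and radius $\lambda/\Lambda^2$. Its derivative is $O(1/\Lambda)$, and it moves the center by at most $4\lambda/\Lambda^3$. It is thus a contraction of the ball, and its fixed point is a bounded holomorphic function of $u$.

For $u\in[v,v+\tau]$, the critical point $x(P_v(u))$ lies in the ball, so it equals the fixed point. By Cauchy's estimates, its Taylor polynomial of degree $m$ has error $O((\tau\Lambda^4/\varrho)^{m+1})\le S^{-H}\le\tau^H$. ∎

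The tracker starts after a survey for time $v$. It takes $G=\hat F$ and runs for time
$$\tau_1=(\varrho(\hat F)/\Lambda^6)^{1/\bar H}.$$
It is used only when $\tau_1\ge S^\varepsilon L/S$. Take $m$ from Lemma 11 with $c=\varepsilon\bar H$, and let $m'=\lceil2H+1\rceil$, so that $L^{m'}\ge A$. All fits below are least-squares polynomial fits of degree at most $m$.

> **Algorithm 2: Track.** If $J=\emptyset$, always play $x(\hat F)$. Otherwise divide the window into blocks of $L$ rounds. Initialize a curve $\gamma$ by fitting $x(\hat P(u))$ over the first block. In each block:
>
> 1. Form groups of $m'+1$ consecutive rounds, assigned cyclically to the coordinates $i\in J$. In leftover rounds play $\gamma(u)$.
> 2. In a group for coordinate $i$, play $\gamma(u)$ for $m'$ rounds. In the last round play $\gamma(u)+\xi h\mathbf e_i$, with $\xi$ an independent random sign.
> 3. At that last round $t$, record $Y=\frac{\xi}{Ah}\sum_{j=0}^{m'}(-1)^j\binom{m'}jy_{t-j}$.
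> 4. After the block, fit a polynomial $\hat g_i$ to the values $Y$ of each coordinate $i$. Replace $\gamma$ by $\gamma+M^{-1}\hat g$.

The finite difference in step 3 cancels the change in the height of the maximum, which can be much larger than the noise.

**Proposition 12.** *Outside a negligible event, every round of Track has gap $\lesssim h^2/\varrho(\hat F)$.*

*Proof.* By Lemma 4 and (7), $\|F_u-G\|\le\varrho/\Lambda^4$ throughout the window. If $J=\emptyset$, Lemma 6 shows that the gap is zero. Assume $J\neq\emptyset$. We have $h\le S^{-c}\varrho$, and Lemma 11 applies to any two consecutive blocks.

Each fit uses $\asymp L$ equally spaced points spanning a block. In the time variable rescaled to that block, its normalized Gram matrix converges to an invertible matrix. Hence its value in this block or the next is a linear combination of the data with weights $O(1/L)$. It also reproduces polynomials of degree at most $m$.

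Let $E$ be the maximum of $|M(\gamma(u)-x(F_u))|$ over the rounds of the current block. For the first block, (7), (9) and Lemma 11 give $E\lesssim h$. We show by induction that $E\le\Lambda^{C_0}h$, for a large constant $C_0$.

Under this hypothesis, all actions lie in $U$. In particular $\gamma$ is bounded, and so are its derivatives in rescaled time. Consider a group starting at $u_1$. By Cauchy's estimates in space, the function $u\mapsto P_{u_1}(u)(\gamma(u))$ has $m'$-th finite difference $\lesssim L^{-m'}\le1/A$. On the group it differs from $F_u(\gamma(u))$ by $\lesssim1/A$. At the last time $u$ of the group, we obtain
$$Y=\partial_iF_u(\gamma(u))+O(\Lambda h)+\frac{\xi(\beta+\zeta)}{Ah}.$$
Here $|\beta|\lesssim1$, the number $\beta$ is determined by $f$ and $\gamma$, and $\zeta$ is centered Gaussian noise of bounded variance.

Given $f$ and the past before the block, the last terms are independent across groups and centered. They are sub-Gaussian with scale $\lesssim1/(Ah)\asymp h\sqrt L$. Outside a negligible event, they change the fit by $\lesssim h$.

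Let $\pi$ be the curve of Lemma 11 for this block and the next. By (8), on the next block,
$$|\hat g-M(\pi-\gamma)|\le CE/\Lambda+\Lambda^{C_1}h,$$
where $C_1$ does not depend on $C_0$. The next value of $E$ is thus at most $CE/\Lambda+2\Lambda^{C_1}h$, after enlarging $C_1$ if needed. This closes the induction.

Finally, $x_t$ and $x(F_u)$ lie in the same face, and $\nabla_JF_u(x(F_u))=0$. The gap is at most $\Lambda|x_t-x(F_u)|^2\lesssim h^2/\lambda^2\le h^2/\varrho$. ∎

### 3.3 No-regret with polylogarithmically many additional queries

#### 3.3.1 Algorithm overview

Each survey determines when the next one is needed.

> **Algorithm 3: Survey-and-Track.** In each epoch, fix $\tau_0\in[S^\varepsilon L/S,1]$. At the start $v$ of a window, compute $\hat P$, $\hat F$ and $\tau_1$ from the survey for $v$. The window has length $\tau=\max(\tau_0,\tau_1)$ and is cut at the end of the epoch.
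>
> - If $\tau_1\ge\tau_0$, run Track.
> - If $\tau_1<\tau_0$ and $\alpha\ge2$, play $x(\hat P(u))$.
> - If $\tau_1<\tau_0$ and $\alpha<2$, run Duel.

The end of a window is known at its start, and the ends of epochs are known in advance. Each survey can therefore be made during the preceding $p+1$ rounds, without changing their actions.

#### 3.3.2 Regret and query complexity

**Theorem 13.** *If $\alpha\ge2$, there is $C$ such that $R^*(T,\log^CT)\le T^{a_1+o(1)}$. If $1<\alpha<2$ and $0<\nu<1$, then $R^*(T,T^\nu)\le T^{\max\{a_1,a_3\}+o(1)}$.*

*Proof.* Apply Lemma 6 with $G=F_u$ and $G'=\hat F$. At every time $u$ of a window,
$$\varrho(F_u)\le\max\{64\varrho(\hat F),\ \Lambda^3\|F_u-\hat F\|\}\le64\Lambda^6\tau^{\bar H}.\tag{10}$$
Let $\tau(u)$ be the nominal length of the window containing $u$. An epoch has at most $1+2\int_1^2du/\tau(u)$ windows. By (10) and Lemma 5, the expectation of this number is
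$$\lesssim1+\int_1^2\mathbb E\min\{\varrho(F_u)^{-1/\bar H},\tau_0^{-1}\}\,du\lesssim1+\int_1^{1/\tau_0}y^{-\bar H}dy\lesssim\tau_0^{\bar H-1}.$$
The same bound holds for the expected number of queries. The hidden power of $\Lambda$ does not depend on $\varepsilon$.

In a tracked window, (10) gives $\varrho(F_u)\le64\varrho(\hat F)$. By Proposition 12 and (4), the tracked windows of an epoch cost $\lesssim SAh^2\asymp S^{a_1}$.

For $\alpha\ge2$, take $\tau_0=S^\varepsilon L/S$. Since $\bar H=1$, the expected number of queries over all epochs is polylogarithmic. By (3), (4) and (7), the untracked windows cost $\lesssim SA\tau_0^{2H}\asymp S^{a_1+\alpha\varepsilon}$.

For $1<\alpha<2$, take $\tau_0=\max\{S^\varepsilon L/S,\ T^{-(\nu-\varepsilon)/(1-H)}\}$. The expected number of queries is $\lesssim T^{\nu-\varepsilon}$. By (7), the snapshots satisfy (5). By Proposition 8, the untracked windows cost $\lesssim S^{a_1}+A\tau_0^{2H-1}\le T^{\max\{a_1,a_3\}+O(\varepsilon)}$.

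In both cases, sum over epochs and let $\varepsilon\downarrow0$. ∎

## 4 Lower bounds on the regret and on the number of queries

**Setting and notation.** Fix any policy and an epoch with $\sqrt T\le S\le T/2$. Intervals $I=(v,v+\tau]\subset[1,2]$ have their endpoints at rounds. We write $\eta=\tau^H$ and $s=(u-v)/\tau$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals 1 on $[1/2,\infty)$. Let $\mathsf h$ be the record of the policy through the end of $I$, including its random seed.

**Lemma 14 (Invisible perturbations).** *Let $\psi_u(x)=\eta\chi(s)q(s,x)w(x)$, where $q$ is a deterministic polynomial with bounded degree and coefficients. Let $\mathcal E$ be a measurable set of pairs $(F,\mathsf h)$, with $F$ restricted to $[0,v+\tau]$. Suppose that on $\mathcal E$ no additional query is made in $I$, and $A^2\sum_{t/S\in I}\psi_{t/S}(x_t)^2\le1$. Then, uniformly,*
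$$\mathbb P((F,\mathsf h)\in\mathcal E)\le T^{o(1)}\,\mathbb P((F-\psi,\mathsf h)\in\mathcal E)+\text{negligible}.$$

*Proof.* Let $\beta=H+\frac12$ and $j=\lfloor\beta\rfloor+1$, and let $\mathcal J^\beta$ denote fractional integration of order $\beta$ in time. Then $\psi=\mathcal J^\beta(\mathcal J^{j-\beta}\partial_u^j\psi)$. The inner function vanishes before $I$. On $I$, its $\mathcal H_k$-norm is $O(\eta\tau^{-\beta})=O(\tau^{-1/2})$. Hence $\psi$ has bounded Cameron–Martin norm.

By the Cameron–Martin formula, the density of the law of $(F-\psi,\mathsf h)$ with respect to that of $(F,\mathsf h)$ is
$$\exp\Big(Z-\tfrac12\operatorname{Var}Z+\sigma^{-2}\sum_i(\psi_i\epsilon_i-\psi_i^2/2)\Big).$$
Here $Z$ is a centered Gaussian of bounded variance, and $\psi_i$ is the value of $A\psi$ at the $i$-th observation. The martingale $\sum\psi_i\epsilon_i$, stopped before $\sum\psi_i^2$ exceeds 1, is $\sigma$-sub-Gaussian. So on $\mathcal E$, outside a negligible event, the density is at least $\exp(-3\log^{2/3}T)$. ∎

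We also use the fact that a centered Gaussian measure charges every ball around a point of its Cameron–Martin space (Bogachev, 1998). Polynomial multiples of $w$ are dense in $C^3(\mathcal D)$. Hence, for smooth $g_0,g_1$ and $c>0$,
$$\mathbb P\Big(\sup_{u\in[1,2]}\|F_u-g_0-ug_1\|\le c\Big)>0.\tag{11}$$
This probability does not depend on $S$.

### 4.1 The cost of following the maximizer

**Proposition 15.** *For $0<\nu<1$, $\ R^*(T,T^\nu)\ge T^{\min\{a_1,a_2\}-o(1)}$.*

*Proof.* Take $S\asymp T$ and $L'=\lfloor T^{-\varepsilon}\min(L,T^{1-\nu})\rfloor$, with $\varepsilon$ small enough that $L'\to\infty$. Consider $\lfloor S/L'\rfloor$ disjoint intervals of $L'$ rounds. Fix one of them, $I$, and let $\Sigma_I$ be the sum of its gaps.

Let $G(x)=-|x-x^\circ|^2$, where $x^\circ$ is the center of the cube. By (11), the event $\mathcal G=\{\sup_{[1,2]}\|F_u-G\|\le1/10\}$ has constant positive probability. On it, the eigenvalues of $\nabla^2F_u$ lie in $[-3,-1]$, we have $|x(F_u)-x^\circ|\le1/10$, and $\varrho(F_u)$ is bounded below.

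Apply Lemma 11 with reference function $F_v$. Let $\mathcal Q$ be the set of polynomials in $s$ of degree at most $m$ with coefficients in $\eta\mathbb Z\cap[-C,C]$. Its size is polynomial in $T$. On $\mathcal G$, outside a negligible event, some $\gamma\in\mathcal Q$ satisfies
$$|x(F_u)_1-\gamma(s)|\le\Lambda^C\eta\quad\text{on }I.\tag{12}$$

For a small constant $c_1$, let $\mathcal E_\gamma$ be the event that (12) holds, $\|F_u-G\|\le1/10$ on $I$, no additional query is made in $I$, and $\Sigma_I\le c_1\eta^2L'$. On this event $\sum_I|x_t-x(F_u)|^2\le2c_1\eta^2L'$, so
$$\sum_{I}(x_{t,1}-\gamma(s))^2\le\Lambda^{C'}\eta^2L'.\tag{13}$$
Take $\psi=\eta\chi(s)(x_1-\gamma(s))w(x)$. By (13),
$$A^2\sum_I\psi_u(x_t)^2\lesssim A^2\eta^4L'\asymp(L'/L)^{1+4H}\le T^{-\varepsilon},$$
so Lemma 14 applies.

On $\mathcal E_\gamma$, at least $L'/4$ rounds have $\chi(s)=1$ and $|x_t-x(F_u)|\le\sqrt{8c_1}\,\eta$. With $w_{\min}=\min_{\mathcal D}w$, at each of them
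$$\partial_1(F_u+\psi_u)(x_t)\ge\big(w_{\min}-3\sqrt{8c_1}-o(1)\big)\eta\ge w_{\min}\eta/2 .$$
These actions are bounded away from the boundary, and $|\nabla^2(F_u+\psi_u)|\le4$. Each therefore has gap at least $w_{\min}^2\eta^2/32$ for $F_u+\psi_u$. For small $c_1$, it follows that $(F-\psi,\mathsf h)\in\mathcal E_\gamma$ implies both (13) and $\Sigma_I>c_1\eta^2L'$.

If one record satisfies (13) for two polynomials, their coefficients differ by $\lesssim\eta$. Each record thus satisfies (13) for $\lesssim1$ elements of $\mathcal Q$. Summing Lemma 14 over $\mathcal Q$ gives
$$\mathbb P(\mathcal G)\le\mathbb P(\text{an additional query in }I)+T^{o(1)}\,\mathbb P(\Sigma_I>c_1\eta^2L')+o(1).$$
Now sum over the intervals. The query terms total at most $T^\nu=o(S/L')$. Markov's inequality then yields
$$\mathbb ER_T\ge T^{-o(1)}SA\eta^2=T^{\min\{a_1,a_2\}-\alpha\varepsilon-o(1)}.$$
Let $\varepsilon\downarrow0$. ∎

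### 4.2 The cost of noticing a jump

Let $\mathcal D_1=\{x\in\mathcal D:x_1\le1/3\}$ and $\mathcal D_2=\{x\in\mathcal D:x_1\ge2/3\}$, and define the *lead*
$$\Gamma(g)=\max_{\mathcal D_1}g-\max_{\mathcal D_2}g .$$
Fix a smooth $G$ with $\Gamma(G)=0$, with Hessian eigenvalues at most $-2$ on $\mathcal D_1$, and with $\operatorname{gap}_G\ge1$ outside $\mathcal D_1\cup\mathcal D_2$. Call $g$ *two-peaked* if $\|g-G\|\le1/4$.

Fix constants $\theta\in(0,1)$ and $B\ge2$, and let $\tau=\lceil S^{1-\theta}\rceil/S$. An interval $I=(u_1-\tau,u_1]$ is *critical* if $\Gamma(F_{u_1})\le B\eta$ and, at each of its rounds, $F_u$ is two-peaked with $\Gamma(F_u)\ge\eta$. It is *unwatched* if it contains no additional query and all its gaps are below $\eta$.

**Lemma 16.** $\ \mathbb P(I\text{ is critical and unwatched})\le T^{o(1)}\,\mathbb P(\text{the gap at }u_1\text{ is at least }\eta)+\text{negligible}.$

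*Proof.* On the event on the left, all actions of $I$ lie in $\mathcal D_1$. By Lemma 4, they have gap $\lesssim\tau^{\bar H}$ for $F_{u_1}$. By strong concavity on $\mathcal D_1$, they lie within $\lesssim\tau^{\bar H/2}$ of $x(F_{u_1})$.

Put $r=\tau^{\bar H/3}$. For $z\in r\mathbb Z\cap[0,1/2]$, let $\mathcal E_z$ be the event that $I$ is critical and unwatched and $|x_{t,1}-z|\le r$ throughout $I$. These events cover the original one, up to a negligible event.

Choose a constant integer $j$ with $r^{2j}\le1/(AS)$, and set
$$\psi=(B+2)6^{2j}w_{\min}^{-1}\;\eta\,\chi(s)(x_1-z)^{2j}w(x).$$
Lemma 14 applies to $\mathcal E_z$. At time $u_1$, the perturbation is at least $(B+2)\eta$ on $\mathcal D_2$, and at most $\eta$ at the action played. That action therefore has gap at least $\eta$ for $F+\psi$. Each record is compatible with at most three values of $z$. Summing over $z$ finishes the proof. ∎

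**Theorem 17.**

*(a) For every $\alpha>0$ there is $c_0>0$ such that, for every $\vartheta\in(0,1/2)$,*
$$R^*(T,c_0\vartheta\log T)\ge T^{(1-\vartheta)\alpha/2-o(1)}.$$

*(b) If $1<\alpha<2$ and $0<\nu<1$, then $R^*(T,T^\nu)\ge T^{a_3-o(1)}$.*

*Proof.* By approximating $-x_1$, choose a polynomial multiple $\phi$ of $w$ with $\|\phi\|\le2$ and $\min_{\mathcal D_1}\phi\ge\max_{\mathcal D_2}\phi+1/4$. For every $g$, the map $z\mapsto\Gamma(g+z\phi)$ increases at a rate between $1/4$ and $4$. If $\|g-G\|\le10^{-3}$, then $|\Gamma(g)|\le2\cdot10^{-3}$, and $g+z\phi$ is two-peaked for $|z|\le1/16$.

**(a)** By (11), with some probability $p_0>0$,
$$\sup_{u\in[1,2]}\|F_u-G-(3-2u)\phi/16\|\le10^{-3}.$$
On this event $F_u$ is always two-peaked. Its lead is at least $1/200$ for $u\le5/4$, and is negative at $u=2$.

Take $\theta<\bar H/H$. By Lemma 4, the lead changes by $o(\eta)$ per round. So the interval ending at the first round with lead at most $2\eta$ is critical, with $B=2$.

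Sum Lemma 16 over all possible endpoints. The expected number of rounds of the epoch with gap at least $\eta$ is at most $\mathbb ER_T/(A\eta)$. Hence
$$p_0\le\mathbb P(\text{an additional query in rounds }(S,2S])+T^{o(1)}\frac{\mathbb ER_T}{A\eta}+o(1).$$

There are at least $\vartheta\log_2T-2$ epochs with $T^{1-\vartheta}\le S\le T/2$. Put $c_0=p_0/4$. If $\mathbb EN_T\le c_0\vartheta\log T$, one of them has query probability at most $p_0/2$. For that epoch, $\mathbb ER_T\ge T^{-o(1)}S^{H(1-\theta)}$. Let $\theta\downarrow0$.

**(b)** If $\nu\ge1-H$, then $a_3\le1-H\le\min(a_1,a_2)$, and Proposition 15 suffices. Otherwise take $S\asymp T$ and $\nu/(1-H)<\theta<1$.

Fix an interval $I$. By (11) and the last claim of Lemma 4, there are constants $B',p_1>0$ such that, with probability at least $p_1$,
$$\sup_{[1,2]}\|F_u-G\|\le10^{-3}\qquad\text{and}\qquad\sup_I\|F_u-F_{u_1}\|\le B'\eta .$$
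On this event, the set of $z\in[-1/16,1/16]$ for which
$$(2B'+1)\eta\le\Gamma(F_{u_1}+z\phi)\le(2B'+2)\eta$$
has length at least $\eta/4$. For each such $z$, the interval is critical for $F+z\phi$, with $B=2B'+2$. By Fubini's theorem, for some deterministic $z$ it is critical for $F+z\phi$ with probability at least $2p_1\eta$.

The shift $z\chi(u)\phi$ equals $z\phi$ on $[1,2]$ and has bounded Cameron–Martin norm. As in Lemma 14, we conclude that $\mathbb P(I\text{ is critical})\ge T^{-o(1)}\eta$.

Sum over $\lfloor1/\tau\rfloor$ disjoint intervals and apply Lemma 16:
$$T^{-o(1)}\tau^{H-1}\le T^\nu+T^{o(1)}\frac{\mathbb ER_T}{A\eta}+o(1).$$
Since $\theta(1-H)>\nu$, this gives
$$\mathbb ER_T\ge T^{-o(1)}A\tau^{2H-1}=T^{H-\theta(2H-1)-o(1)}.$$
Let $\theta\downarrow\nu/(1-H)$. ∎

### 4.3 Proof of Theorem 3

For small $\nu$ we have $a_2>a_1$. Proposition 15 therefore gives $R^*(T,N)\ge T^{a_1-o(1)}$ whenever $N\le T^{o(1)}$.

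Part (ii) follows from this bound, from Theorem 17(a) with $\vartheta\downarrow0$, and from Proposition 9.

In part (i), the case $\alpha\le2$ is Proposition 9. For $\alpha>2$, apply Theorem 17(a) with $(1-\vartheta)\alpha/2>1$. The rate $T^{a_1+o(1)}$ follows from Theorem 13 and the bound above.

For the lower bound in (iii), combine Proposition 15, Theorem 17(b), and the constant expected regret of the first round. For the upper bound, Proposition 10 gives the exponent $\max(0,a_2)$. The exponent $\max(a_1,a_3)$ is given by Proposition 9 when $\alpha\le1$, and by Theorem 13 when $\alpha>1$. If $1<\alpha<2$, then $a_2-a_3\ge1-\nu>0$. So in all cases $a_3\le\max(0,a_2)$, and
$$\min\{\max(0,a_2),\max(a_1,a_3)\}=\max\{0,\min(a_1,a_2),a_3\}.\qquad∎$$

## 5 Conclusion

Under exact Gaussian uncertainty injection, additional queries are necessary for no-regret precisely when $\alpha>2$. In that regime, polylogarithmically many of them reduce the optimal regret from the superlinear $T^{\alpha/2+o(1)}$ to below $T^{4/5}$. The exponent then stays constant until the budget exceeds $T^{(1+\alpha)/(1+2\alpha)}$.

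We have not determined the exact power of $\log T$ in the query complexity, and we make no claim of computational efficiency. Other open directions are adaptation to an unknown $\alpha$, budgets that hold surely rather than in expectation, and spatial kernels of finite smoothness.
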